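# The Frisch scheme with an uncertain covariance: a sharp 3/2-power law for the trace certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many linear relations can hold among variables observed in independent noise, when their covariance $\Sigma>0$ is known only to relative accuracy $\epsilon\le 1/2$ in the semidefinite order. A weighted trace program, proposed by Ning, Georgiou, Tannenbaum and Boyd as a certificate for the Frisch problem, produces a number $\tau$, and at most $\tau/(1-\epsilon)$ relations are possible. We prove that at least $c\,\epsilon^{3/2}\tau$ relations are always attained, where $c>0$ is an absolute constant. A noise covariance attaining this bound can be found in time polynomial in the input length and $1/\epsilon$. The exponent $3/2$ is sharp. Moreover, for each fixed small $\epsilon$, no efficiently checkable certificate improves on the worst-case factor $\epsilon^{-3/2}$ by more than an absolute constant unless $\mathrm{NP}=\mathrm{coNP}$, and no polynomial-time algorithm does so unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The main tool is a reweighting theorem for sums of rank-one matrices.

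## 1. Introduction

A covariance matrix is usually consistent with many different splittings of the data into signal and noise. In the Frisch scheme the noise components are independent, and one looks for the splitting in which the signal obeys as many linear relations as possible [14]. Reiersøl [17] characterized the covariances that allow only one relation. The general problem is NP-hard, as is a version that permits small perturbations in the Frobenius norm [19].

For this reason much attention has gone to convex relaxations and to certificates, that is, checkable upper bounds on the number of relations. The classical certificates are Guttman's [13]. Relaxations are known to be exact under additional hypotheses on the signal or the noise [18, 21]. Branch and bound gives certificates without a polynomial running time [5], and trace minimization over a confidence region is studied in [9]. Ning, Georgiou, Tannenbaum and Boyd [16] proposed a certificate based on the trace weighted by $\Sigma^{-1}$. They closed their paper with two questions: how to account for statistical errors in $\Sigma$, and how the tightness of certificates depends on the size of the problem.

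Our purpose is to answer the second question, in the worst case over $\Sigma$, in the setting that the first one calls for. If $\Sigma$ is taken to be exact, the trace certificate can be off by a factor proportional to the dimension. Once a relative error $\epsilon$ is allowed, the worst-case factor is of order $\epsilon^{-3/2}$, however large the dimension. Under standard complexity assumptions, no other certificate or algorithm achieves a better order. These statements concern the number of relations, which is the corank of the signal covariance. They do not give a multiplicative approximation of its rank.

Sections 2 and 3 fix the notation and the model. In Section 4 we state the three main theorems and prove the guarantee for the trace certificate. In Section 5 we identify covariances that allow few relations, and in Section 6 we use them to prove sharpness and hardness. Section 7 treats Guttman's bound, min-max estimation and other noise structures. Section 8 concludes.

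## 2. Notation

| | |
|---|---|
| $M'$, $\lVert M\rVert$ | transpose, spectral norm |
| $M>0$ $(M\ge0)$ | positive definite (semidefinite) |
| $M\circ N$ | entrywise product |
| $\mathbf 1$, $\mathbf 1_U$ | vector of ones, indicator vector of a set $U$ |
| $\mathcal D(\Sigma)$ | the set of diagonal $D$ with $0\le D\le\Sigma$ |
| $N_\epsilon(M)$ | number of eigenvalues of $M$ in $[1-\epsilon,1]$, with multiplicity |

## 3. Data and basic assumptions

Let $\mathbf x=\hat{\mathbf x}+\tilde{\mathbf x}$ be a zero-mean Gaussian vector in $\mathbb R^n$ with covariance $\Sigma>0$. The noise $\tilde{\mathbf x}$ has independent entries and is independent of $\hat{\mathbf x}$. Its covariance $D$ therefore lies in $\mathcal D(\Sigma)$, and the relations obeyed by $\hat{\mathbf x}$ are the null vectors of $\Sigma-D$. The Frisch problem asks for the *maximum corank*
$$\operatorname{mc}(\Sigma):=\max_{D\in\mathcal D(\Sigma)}\operatorname{nullity}(\Sigma-D).$$
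In the notation of [16] this is $n-\operatorname{mr}_+(\Sigma)$. The trace certificate of [16] is the inequality
$$\operatorname{mc}(\Sigma)\le\tau(\Sigma):=\max_{D\in\mathcal D(\Sigma)}\operatorname{trace}(\Sigma^{-1}D).$$

This inequality can be far from tight. If $\Sigma^{-1}=(1-\frac1n)I+\frac1n\mathbf 1\mathbf 1'$, then all entries of $\Sigma^{-1}$ are positive and Reiersøl's theorem gives $\operatorname{mc}(\Sigma)=1$. Yet $D=I/2$ shows that $\tau(\Sigma)\ge n/2$.

In practice, however, one has only a sample covariance $\Sigma_T$ formed from $T$ independent observations. Let $T\ge144n$ and $a=2\sqrt{n/T}$. By the Gaussian singular value bounds in [10], with probability at least $1-2e^{-n/2}$,
$$(1+a)^{-2}\,\Sigma_T\le\Sigma\le(1-a)^{-2}\,\Sigma_T. \tag{3.1}$$
It is then natural to count the relations allowed by some covariance in this confidence region. Since $\operatorname{mc}$ is unchanged by positive scalar factors, we may normalize the upper end of the interval.

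## 4. The Frisch problem with a tolerance

**Problem 1.** *Given $\Sigma>0$ and $0\le\epsilon<1$, determine*
$$\operatorname{mc}_\epsilon(\Sigma):=\max\{\operatorname{mc}(\Sigma_1)\mid(1-\epsilon)\Sigma\le\Sigma_1\le\Sigma\}.$$

The region (3.1) corresponds to $\operatorname{mc}_\epsilon(\Sigma_T)$ with $\epsilon=4a/(1+a)^2$. The problem has a convenient spectral form.

**Proposition 1.** $\operatorname{mc}_\epsilon(\Sigma)=\max_{D\in\mathcal D(\Sigma)}N_\epsilon(\Sigma^{-1}D)$.

*Proof.* Let $\Sigma_1$ be as in Problem 1 and let $D\in\mathcal D(\Sigma_1)\subseteq\mathcal D(\Sigma)$. On the null space of $\Sigma_1-D$ we have $x'Dx\ge(1-\epsilon)x'\Sigma x$. By the min-max principle, $N_\epsilon(\Sigma^{-1}D)\ge\operatorname{nullity}(\Sigma_1-D)$.

Conversely, let $D\in\mathcal D(\Sigma)$ and $B=\Sigma^{-1/2}D\Sigma^{-1/2}$. Let $\Pi$ be the spectral projection of $B$ for $[1-\epsilon,1]$. Then $\Sigma_1=\Sigma^{1/2}(B\Pi+I-\Pi)\Sigma^{1/2}$ lies between $(1-\epsilon)\Sigma$ and $\Sigma$. The matrix $\Sigma_1-D=\Sigma^{1/2}(I-B)(I-\Pi)\Sigma^{1/2}$ is positive semidefinite with nullity $\operatorname{rank}\Pi$. $\square$

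We now state the main results. Throughout, $c=10^{-5}$.

**Theorem 2 (the 3/2-power law).** *Let $\Sigma>0$ and $0<\epsilon\le\delta\le1/2$. Then*
$$c\,\epsilon^{3/2}\,\tau(\Sigma)\le\operatorname{mc}_\epsilon(\Sigma)\le\frac{\tau(\Sigma)}{1-\epsilon}, \tag{4.1}$$
$$\operatorname{mc}_\epsilon(\Sigma)\ge c\,(\epsilon/\delta)^{3/2}\operatorname{mc}_\delta(\Sigma). \tag{4.2}$$
*For rational $\Sigma$ and $\epsilon$, a rational $D\in\mathcal D(\Sigma)$ with $N_\epsilon(\Sigma^{-1}D)\ge c\,\epsilon^{3/2}\tau(\Sigma)$ can be computed deterministically in time polynomial in the input length and $1/\epsilon$.*

Thus $\tau(\Sigma_T)$ determines the largest number of relations in the region (3.1) to within a factor $O((T/n)^{3/4})$.

**Theorem 3 (sharpness).** *There is an absolute constant $C\ge64$ with the following property. For every $0<\epsilon\le1/2$ there are covariances of arbitrarily large size $n$ such that*
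$$\tfrac23I\le\Sigma\le2I,\qquad\tau(\Sigma)\ge\tfrac23n,\qquad\operatorname{mc}_\epsilon(\Sigma)\le C\epsilon^{3/2}n.$$

By a *certificate system* we mean a polynomial-time verifier that takes a rational $\Sigma>0$, an integer $q$ and a witness of polynomial length, and accepts only if $\operatorname{mc}(\Sigma)\le q$. It has *ratio $r$ at tolerance $\epsilon$* if, for every $\Sigma$, it accepts some witness for some $q\le r\cdot\operatorname{mc}_\epsilon(\Sigma)$. By (4.1), computing $\tau$ to within a factor of two gives a system of ratio $2c^{-1}\epsilon^{-3/2}$.

**Theorem 4 (optimality).** *The constant $C$ can be chosen so that the following hold for every fixed $\epsilon>0$ with $C\epsilon^{3/2}<1/50$.*

*i) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm distinguishes*
$$\operatorname{mc}(\Sigma)\ge n/50\qquad\text{from}\qquad\operatorname{mc}_\epsilon(\Sigma)\le C\epsilon^{3/2}n,$$
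*even when $\frac23I\le\Sigma\le2I$.*

*ii) Unless $\mathrm{NP}=\mathrm{coNP}$, no certificate system has ratio less than $\epsilon^{-3/2}/(50C)$ at tolerance $\epsilon$.*

The closest earlier result that we know of comes from the theory of restricted invertibility, begun by Bourgain and Tzafriri [8]. Youssef [20, Corollary 1.2] proved that for $0<t<1$ any matrix $X\neq0$ has at least $\frac{t^2}{9}\operatorname{trace}(XX')/\lVert X\rVert^2$ columns which, after normalization, have all singular values in $[1-t,1+t]$. Applied to $X=\Sigma^{-1/2}D^{1/2}$ with $t=\epsilon/4$, this gives
$$\operatorname{mc}_\epsilon(\Sigma)\ge\epsilon^2\tau(\Sigma)/144.$$
This bound is already free of the dimension, and it is numerically better than (4.1) unless $\epsilon$ is very small.

Selecting nearly orthogonal columns cannot give the correct exponent, however. Let $\Sigma^{-1}=I+O/2$, where $O$ is a symmetric conference matrix scaled to be orthogonal. Every principal submatrix of size $q$ differs from the identity by at least $\frac12\sqrt{(q-1)/(n-1)}$ in norm, so only $O(1+\epsilon^2n)$ columns can be selected. We instead reweight all the columns and control only the top of the spectrum.

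### 4.1. A reweighting theorem

**Theorem 5.** *Let $v_1,\dots,v_m\in\mathbb R^n$, and suppose that $B_*=\sum_iv_iv_i'\le I$ has eigenvalues $\xi_1,\dots,\xi_n$. For $0<\epsilon\le\delta\le1$ put*
$$\Theta=\sum_j\xi_jz_j^2,\qquad z_j=\frac{\delta}{1+\delta-\xi_j}.$$
*Then there are weights $\alpha_i>0$ such that $B=\sum_i\alpha_iv_iv_i'$ satisfies*
$$B<I\qquad\text{and}\qquad N_\epsilon(B)\ge8c\,(\epsilon/\delta)^{3/2}\,\Theta.$$

We obtain the weights by coordinate ascent on a spectral potential. Tracking a barrier potential under rank-one updates is the method of Batson, Spielman and Srivastava [4], and the logarithmic terms below are related to the log-det heuristic [11]. Our potential is convex along each update, apart from a single barrier term. Ascent can therefore stop only when the barrier has enough curvature in every direction, and this forces many eigenvalues to be near $1$.

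Set $\theta=\epsilon/7$ and $\lambda=\theta/\delta$, so that $\theta\le\lambda\le1/7$. For $0\le B<I$ with eigenvalues $x_j$, let
$$Y=\theta\big((1+\theta)I-B\big)^{-1}.$$
Its eigenvalues are $y_j=\theta/(1+\theta-x_j)\in[y_0,1)$, where $y_0=\theta/(1+\theta)$. Define
$$\psi(y)=5y+8y^2+4\log(1-y)-\lambda\log(y+\lambda),$$
$$\Phi(B)=\sum_{j=1}^n\big(\psi(y_j)-\psi(y_0)\big),\qquad Q(B)=\sum_{j=1}^n\frac{x_jy_j^2}{y_j+\lambda}.$$

**Lemma 6.** *Let $B_0=(1-\theta)B_*$. Then $\Phi(B_0)\ge0$, and $\Phi(B)\le7n$ for all $0\le B<I$. If $\Phi(B)\ge\Phi(B_0)$, then $Q(B)\ge\frac3{98}\lambda\Theta$.*

*Proof.* We have
$$\psi'(y)=\frac y{y+\lambda}+y\Big(16-\frac4{1-y}\Big).$$
The inequality $4y(1-y)\le1$ is equivalent to $y(16-\frac4{1-y})\le4$. Hence $(y+\lambda)(16-\frac4{1-y})\le4+12\lambda<6$. It follows that $\psi'(y)\le7y/(y+\lambda)$ on $(0,1)$. Also, $\psi'(y)\ge y/(y+\lambda)$ for $y\le3/4$.

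Next, $y_j-y_0=x_jy_j/(1+\theta)$, and the mean of $y/(y+\lambda)$ over $[y_0,y_j]$ lies between $\frac12y_j/(y_j+\lambda)$ and $y_j/(y_j+\lambda)$. Therefore
$$(1+\theta)\Phi(B)\le7Q(B),\qquad\text{and}\qquad(1+\theta)\Phi(B)\ge\tfrac12Q(B)\ \text{ if }Y\le\tfrac34I. \tag{4.3}$$
As $Q\le n$, the first inequality gives $\Phi\le7n$.

For $B_0$ we have $x_j=(1-\theta)\xi_j$ and
$$2\theta\le1+\theta-x_j\le1-\xi_j+2\theta\le1+\delta-\xi_j.$$
Thus $\lambda z_j\le y_j\le1/2$. Since $y^2/(y+\lambda)$ is increasing and $z_j\le1$,
$$Q(B_0)\ge(1-\theta)\sum_j\xi_j\frac{\lambda z_j^2}{1+z_j}\ge\frac37\lambda\Theta.$$
By (4.3), $\Phi(B_0)\ge0$, and $\Phi(B)\ge\Phi(B_0)$ implies $Q(B)\ge Q(B_0)/14$. $\square$

**Lemma 7.** *Let $uu'\le B<I$. Put*
$$\mu_k=u'Y^ku,\qquad L=u'Y^2(Y+\lambda I)^{-1}u,$$
$$P=5\mu_2+16\mu_3,\qquad R=\big(64\mu_2^2+4\lambda L^2\big)^{1/2}.$$
*If $P\le0.95R$, then one of the two matrices $B_\pm=B\pm\frac\theta{100}uu'$ satisfies $0\le B_\pm<I$ and*
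$$\Phi(B_\pm)-\Phi(B)\ge2\cdot10^{-7}R^2.$$

*Proof.* Both matrices are positive semidefinite. Let $t=\pm1/100$. Replacing $B$ by $B+\theta t\,uu'$ replaces $Y^{-1}$ by $Y^{-1}-t\,uu'>0$, and hence replaces $Y$ by
$$Y+s\,Yuu'Y,\qquad s=\frac t{1-t\mu_1}.$$
Since $u'u\le1$, the numbers $\mu_k$ and $L$ lie in $[0,1]$. So $s$ has the sign of $t$, $\frac1{101}\le|s|\le\frac1{99}$, and $|s|R\le0.1$.

Put $Z=u'Y^2(I-Y)^{-1}u$. The new $B$ is less than $I$ exactly when the new $Y$ is, that is, when $sZ<1$. In that case the matrix determinant lemma shows that the change in $\Phi$ is
$$\Delta=sP+8s^2\mu_2^2+4\log(1-sZ)-\lambda\log(1+sL).$$

Suppose first that $4Z\ge0.97R$, and take $s<0$. The second and fourth terms of $\Delta$ are nonnegative. Using $\log(1+z)\ge z-z^2/2$ for $z\ge0$,
$$\Delta\ge-0.95|s|R+4\log\Big(1+\frac{0.97|s|R}4\Big)\ge0.02|s|R-\frac{s^2R^2}8\ge0.075\,s^2R^2.$$

Suppose next that $4Z<0.97R$. Then $|sZ|\le1/40$ and $|sL|\le1/40$, and both signs are allowed. For $|z|\le1/40$ we have $z-0.51z^2\le\log(1+z)\le z-0.49z^2$. Therefore
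$$\begin{aligned}\Delta&\ge s(P-4Z-\lambda L)+s^2\big(8\mu_2^2+0.49\lambda L^2-2.04Z^2\big)\\&\ge s(P-4Z-\lambda L)+\frac{s^2R^2}8\big(0.98-1.02\cdot0.97^2\big).\end{aligned}$$
Choose the sign so that the first term is nonnegative. Then $\Delta\ge s^2R^2/400$.

In both cases $\Delta\ge R^2/(400\cdot101^2)\ge2\cdot10^{-7}R^2$. $\square$

*Proof of Theorem 5.* We may assume $\Theta>0$. Put $\zeta=\lambda^2\Theta/(1000m)$ and start from $\alpha_i=1-\theta$. A *move* multiplies one weight by $1\pm\theta/100$. Make moves for as long as some move keeps $B<I$ and increases $\Phi$ by at least $2\cdot10^{-7}\zeta^2$. By Lemma 6 this process stops, and it stops at a matrix with $Q(B)\ge\frac3{98}\lambda\Theta$.

Apply Lemma 7 to this $B$ and to each $u=u_i:=\sqrt{\alpha_i}\,v_i$. Either $R<\zeta$ or $P>0.95R$. In both cases $P\ge0.95R-\zeta$. By the Cauchy–Schwarz inequality,
$$7\mu_2+0.7\sqrt\lambda\,L\le\Big(\frac{49}{64}+\frac{0.49}4\Big)^{1/2}R\le0.95R.$$
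Hence, for every $i$,
$$16\mu_3-2\mu_2\ge0.7\sqrt\lambda\,L-\zeta.$$
Sum over $i$ and use $\sum_iu_iu_i'=B$. This gives
$$\sum_jx_jy_j^2(16y_j-2)\ge0.7\sqrt\lambda\,Q(B)-m\zeta\ge\Big(\frac3{140}-\frac{\sqrt\lambda}{1000}\Big)\lambda^{3/2}\Theta\ge0.021\,\lambda^{3/2}\Theta.$$
Each term on the left is at most $14$. A term is positive only if $y_j>1/8$, which means $x_j>1-\epsilon$. Thus
$$N_\epsilon(B)\ge0.0015\cdot7^{-3/2}(\epsilon/\delta)^{3/2}\Theta\ge8\cdot10^{-5}(\epsilon/\delta)^{3/2}\Theta.\qquad\square$$

### 4.2. Proof of the 3/2-power law (Theorem 2)

For $D\in\mathcal D(\Sigma)$ the eigenvalues of $\Sigma^{-1}D$ lie in $[0,1]$. So $(1-\epsilon)N_\epsilon(\Sigma^{-1}D)\le\tau(\Sigma)$, which is the upper bound in (4.1).

Given $D_*\in\mathcal D(\Sigma)$, let $v_1,\dots,v_n$ be the columns of $\Sigma^{-1/2}D_*^{1/2}$. Then $B_*$ is similar to $\Sigma^{-1}D_*$. The matrix $B$ of Theorem 5 is similar to $\Sigma^{-1}D$, where $D$ is diagonal with $D_{ii}=\alpha_i(D_*)_{ii}$. Since $B<I$, we have $D\in\mathcal D(\Sigma)$.

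For (4.1), take any $D_*$ with $\operatorname{trace}(\Sigma^{-1}D_*)\ge\tau/2$ and apply Theorem 5 with $\delta=1$. Every $z_j$ is at least $1/2$, so $\Theta\ge\tau/8$.

For (4.2), take $D_*$ with $N_\delta(\Sigma^{-1}D_*)=\operatorname{mc}_\delta(\Sigma)$. Each eigenvalue $\xi_j\ge1-\delta$ has $\xi_j\ge1/2$ and $z_j\ge1/2$, so $\Theta\ge\operatorname{mc}_\delta(\Sigma)/8$. In both cases Proposition 1 gives the claim.

It remains to bound the running time. In the variables $(\Sigma^{-1})_{ii}D_{ii}$, the set $\mathcal D(\Sigma)$ contains the unit simplex and lies in the unit cube. So $\tau\ge1$, and the ellipsoid method [12] finds a suitable rational $D_*$ in polynomial time. The ascent uses only traces, determinants and definiteness tests of rational matrices, together with logarithms.

Evaluate each gain to within $\frac12\cdot10^{-7}\zeta^2$, and accept a move when the computed gain is at least $\frac32\cdot10^{-7}\zeta^2$. Each accepted move then gains at least $10^{-7}\zeta^2$, and the stopping condition used above holds at termination. Since $\Theta\ge1/8$, there are $O(n^3\epsilon^{-4})$ moves. Each move multiplies one weight by $1\pm\theta/100$, so all numbers have polynomial length. $\square$

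## 5. Covariances that allow few relations

To bound $\operatorname{mc}_\epsilon$ from above we must control the edge of the spectrum for all diagonal matrices at once. We do this for inverse covariances supported on graphs without short cycles.

Fix $0<\eta\le1$ and put $\kappa=10^{-6}$. Let $H$ be a simple graph on $n$ vertices. Let $W$ be symmetric, with entries $\pm d^{-1/2}$ on the edges of $H$ and zero elsewhere, and let $A=W\circ W$. We use three conditions, in which $d$ and $\ell$ are positive integers.

* **(H1)** All degrees are at most $2d$, there is no cycle of length at most $\ell+1$, and $\lVert W\rVert\le4$.
* **(H2)** $\dfrac1{d\eta}+\dfrac{12d}\eta(1+\eta/8)^{-\ell}\le\dfrac\eta2$.
* **(H3)** $\mathbf 1_U'A\mathbf 1_U\ge\kappa n\,(|U|/n)^{9/4}$ for every vertex set $U$ with $|U|\ge\eta^{3/2}n$.

**Proposition 8.** *Assume (H1)–(H3). If $V$ is diagonal and $M=V-W\ge0$, then $M$ has at most $C_0\eta^{3/2}n$ eigenvalues in $[0,\eta]$, where $C_0$ is an absolute constant.*

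The proof shows that the diagonal of the resolvent nearly solves a quadratic vector equation. Square-root edges for such equations, and the role of the Perron–Frobenius operator attached to a solution, are known from the work of Ajanki, Erdős and Krüger [1]. Here $V$ is arbitrary and only (H3) is available, so we argue directly with finite differences.

**Lemma 9.** *Assume (H1) and (H2), and let $M$ be as above. For $z\ge\eta$, the matrix $G=(M+zI)^{-1}$ satisfies*
$$\Big|\frac1{G_{ii}}-V_{ii}-z+\sum_jA_{ij}G_{jj}\Big|\le\frac\eta2\qquad\text{for all }i.$$

*Proof.* Let $G^{(i)}$ be the inverse of $M+zI$ with row and column $i$ removed. The Schur complement formulas give
$$\frac1{G_{ii}}=V_{ii}+z-\sum_{j,k\ne i}W_{ij}G^{(i)}_{jk}W_{ki},\qquad G^{(i)}_{jj}=G_{jj}-\frac{G_{ij}^2}{G_{ii}}.$$
We have $\sum_jG_{ij}^2=(G^2)_{ii}\le G_{ii}/\eta$. So the sum of the terms with $j=k$ differs from $\sum_jA_{ij}G_{jj}$ by at most $1/(d\eta)$.

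For the remaining terms, remove index $i$ from $V$ and $W$, and put
$$\Lambda=V+(4+z)I,\qquad F=\Lambda^{-1/2}(W+4I)\Lambda^{-1/2},\qquad\sigma=(1+\eta/8)^{-1}.$$
Since $W$ has zero diagonal, $V\ge0$ and $\Lambda\ge4I$. From $V\ge W$ and $0\le W+4I\le8I$ we get $\Lambda\ge(1+\eta/8)(W+4I)$. Hence $0\le F\le\sigma I$ and
$$G^{(i)}=\Lambda^{-1/2}\Big(\sum_{r\ge0}F^r\Big)\Lambda^{-1/2}.$$
Distinct neighbors $j,k$ of $i$ are at distance at least $\ell$ in $H-i$, so $(F^r)_{jk}=0$ for $r<\ell$. Thus
$$|G^{(i)}_{jk}|\le\frac{\sigma^\ell}{4(1-\sigma)}\le\frac{3\sigma^\ell}\eta.$$
There are at most $4d^2$ such pairs, each with coefficient $\pm1/d$. The claim follows from (H2). $\square$

*Proof of Proposition 8.* Let $g,h,k$ be the diagonals of $(M+zI)^{-1}$ at $z=\eta,2\eta,3\eta$. Put $a=g-h$ and $b=h-k$. Since $M\ge0$, the spectral theorem gives, entrywise,
$$0<k<h<g\le1/\eta,\qquad h\ge g/2,\qquad b\ge a/3.$$
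Subtracting the equations of Lemma 9 at consecutive values of $z$ gives
$$0\le\frac{a_i}{g_ih_i}-(Aa)_i\le2\eta,\qquad0\le\frac{b_i}{h_ik_i}-(Ab)_i\le2\eta. \tag{5.1}$$

Multiply the second relation by $a_i$ and the first by $b_i$, subtract, and sum over $i$. The terms containing $A$ cancel because $A$ is symmetric. We obtain
$$2\eta\sum_ia_i\ge\sum_i\frac{a_ib_i(a_i+b_i)}{g_ih_ik_i}\ge\frac49\sum_i\Big(\frac{a_i}{g_i}\Big)^3.$$
Hölder's inequality gives $\sum a_i\le\big(\sum(a_i/g_i)^3\big)^{1/3}\big(\sum g_i^{3/2}\big)^{2/3}$. Combining the two,
$$\sum_ia_i\le(9\eta/2)^{1/2}\sum_ig_i^{3/2}.$$
On the other hand, $\sum_ia_i=\eta\operatorname{trace}\big((M+\eta I)^{-1}(M+2\eta I)^{-1}\big)$, and each eigenvalue in $[0,\eta]$ contributes at least $1/(6\eta)$ to this quantity. The number of such eigenvalues is therefore at most
$$13\,\eta^{3/2}\sum_ig_i^{3/2}. \tag{5.2}$$

To bound this sum, let $U=\{i\mid g_i\ge t\}$ for $t>0$. By the symmetry of $A$, the inequality $a_j/a_i+a_i/a_j\ge2$, and (5.1),
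$$\mathbf 1_U'A\mathbf 1_U\le\sum_{i,j\in U}A_{ij}\frac{a_j}{a_i}\le\sum_{i\in U}\frac1{g_ih_i}\le\frac{2|U|}{t^2}.$$
Together with (H3), this gives $|U|/n\le\eta^{3/2}+(2/\kappa)^{4/5}t^{-8/5}$. Hence
$$\frac1n\sum_ig_i^{3/2}\le1+\int_1^{1/\eta}\frac32t^{1/2}\Big(\eta^{3/2}+(2/\kappa)^{4/5}t^{-8/5}\Big)dt\le2+15(2/\kappa)^{4/5}.$$
Substituting into (5.2) completes the proof. $\square$

From now on $C=64C_0$, where $C_0=13\big(2+15(2/\kappa)^{4/5}\big)$.

**Corollary 10.** *Let $\lVert W\rVert\le4$ and $\Sigma=(I+W/8)^{-1}$. The following hold.*

*i) $\frac23I\le\Sigma\le2I$ and $\tau(\Sigma)\ge\frac23n$.*

*ii) If $H$ has an independent set of size $q$, then $\operatorname{mc}(\Sigma)\ge q$.*

*iii) If $\epsilon\le1/16$ and (H1)–(H3) hold with $\eta=16\epsilon$, then $\operatorname{mc}_\epsilon(\Sigma)\le C\epsilon^{3/2}n$.*

*Proof.* Write $S=\Sigma^{-1}$. The matrices $SD$ and $D^{1/2}SD^{1/2}$ have the same eigenvalues.

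For i), note that $\frac12I\le S\le\frac32I$, and take $D=\frac23I$.

For ii), let the diagonal of $D$ be the indicator of the independent set. Then $D^{1/2}SD^{1/2}=D$, so $D\in\mathcal D(\Sigma)$ and $N_0(SD)=q$.

For iii), let $D\in\mathcal D(\Sigma)$ and $q=N_\epsilon(SD)$. After moving $D$ slightly towards $\frac23I$, we have $D>0$ and $N_{\epsilon_1}(SD)\ge q$ with $\epsilon_1=1.2\epsilon$. The matrix $M=8(D^{-1}-S)\ge0$ has the form $V-W$. On a subspace of dimension $q$ we have $x'Sx\ge(1-\epsilon_1)x'D^{-1}x$, and hence
$$x'Mx\le\frac{8\epsilon_1}{1-\epsilon_1}\,x'Sx\le16\epsilon\,x'x.$$
Proposition 8 gives $q\le C_0(16\epsilon)^{3/2}n$. $\square$

## 6. The limits of certificates

A *weighted graph* on $\nu$ vertices is a rational probability vector $\pi$ on the vertices, together with a symmetric rational probability distribution $\omega$ on ordered pairs of vertices. A set $J$ is independent if $\omega(J\times J)=0$. Let $\Gamma_\rho(\beta)$ be the probability that two standard Gaussian variables with correlation $\rho$ both lie below their $\beta$-quantile.

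We use the reduction and soundness analysis of Austrin, Khot and Safra [2] for independent sets. Bhangale and Khot [6] removed its dependence on the Unique Games Conjecture, at the cost of a factor $1/2$ in the weight of the independent set.

**Proposition 11 ([2, 6]).** *Fix a rational $p\in(0,1/2)$ and $\gamma>0$, and let $\rho=-p/(1-p)$. It is NP-hard to distinguish weighted graphs having an independent set $J$ with $\pi(J)\ge p/2-\gamma$ from those in which $\omega(J\times J)\ge\Gamma_\rho(\pi(J))-\gamma$ for every vertex set $J$.*

The reverse hypercontractive inequality [7, 15] gives $\Gamma_\rho(\beta)\ge\beta^{2/(1-|\rho|)}$. Take $p=1/10$, so that $\rho=-1/9$. For every fixed $0<\gamma\le1/100$ it is then NP-hard to distinguish the following cases.

* **(Y)** Some independent set $J$ has $\pi(J)\ge1/25$.
* **(N)** Every set $J$ satisfies $\omega(J\times J)\ge\pi(J)^{9/4}-\gamma$.

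Fix $\epsilon\le1/16$, and set $\eta=16\epsilon$ and $\gamma=(\eta^{3/2}/2)^{9/4}/500$.

### 6.1. From a weighted graph to a covariance

Let $N\ge\nu^2$ be sufficiently large in terms of $\epsilon$. Put $d=\lceil\log_2N\rceil^2$ and $\ell=\lceil\log_2d\rceil^2$. Then (H2) holds and $d^{\ell+1}=N^{o(1)}$. All asymptotic estimates below are for $N\to\infty$ and are uniform in the weighted graph.

1. Discard every vertex $u$ with $\sum_v\omega_{uv}>200\pi_u$ or $\pi_u<1/(100\nu)$. The discarded weight is at most $0.015$.
2. Replace each remaining $u$ by $\lfloor\pi_uN\rfloor$ copies.
3. Independently for each pair of distinct copies, say $i$ of $u$ and $j$ of $v$, include an edge with probability
$$p_{ij}=\frac{d\,\omega_{uv}}{200N\pi_u\pi_v}.$$
4. Delete every vertex that lies on a cycle of length at most $\ell+1$. Call the resulting graph $H$, and let $n$ be its number of vertices.
5. Give the edges independent uniform signs. This defines $W$, which is rational because $d$ is a square.

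Call an outcome *valid* if at most $N/1000$ vertices are deleted in step 4 and (H1) holds. Validity can be checked in polynomial time. For a valid outcome put $\Sigma=(I+W/8)^{-1}$.

**Lemma 12.** *The outcome is valid with probability at least $1/5$. In case (Y), every valid outcome has $\operatorname{mc}(\Sigma)\ge n/50$. In case (N), the probability of a valid outcome with $\operatorname{mc}_\epsilon(\Sigma)>C\epsilon^{3/2}n$ is $o(1)$.*

*Proof.* Step 1 ensures that
$$\sum_jp_{ij}\le d,\qquad p_{ij}\le\frac{100\nu d}N\le\frac{100d}{\sqrt N}<1.$$
By Chernoff's bound, some degree exceeds $2d$ with probability at most $Ne^{-d/3}=o(1)$. The expected number of cycles of length $r$ through a given vertex is at most $d^{r-1}\cdot100d/\sqrt N$. So the expected number of deletions is at most $200d^{\ell+1}\sqrt N=o(N)$.

Now condition on a graph with degrees at most $2d$. Bandeira and van Handel [3, Theorem 1.1 and Corollary 3.2] show that a symmetric matrix with fixed magnitudes and independent uniform signs satisfies
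$$\mathbb E\lVert W\rVert\le(1+t)\Big(2\max_i\Big(\sum_jW_{ij}^2\Big)^{1/2}+\frac{6\sqrt{\log n}}{\sqrt{\log(1+t)}}\max_{i,j}|W_{ij}|\Big)$$
for $0<t\le1/2$. With $t=1/20$ this is at most $2.1\sqrt2+o(1)\le3$. By Markov's inequality, $\lVert W\rVert\le4$ with probability at least $1/4$. This proves the first claim.

In a valid outcome, the losses in steps 1, 2 and 4 total at most $0.015N+\nu+0.001N\le0.02N$. Thus $0.98N\le n\le N$. In case (Y), at least $(0.04-0.02)N\ge n/50$ copies of vertices of $J$ survive. They form an independent set, so Corollary 10 ii) applies.

In case (N), by Corollary 10 iii), it suffices to establish (H3). Fix a set $U$ of $\beta N$ copies, with $\beta\ge\eta^{3/2}/2$. Let $\phi_u$ be the number of copies of $u$ in $U$ divided by $\pi_uN$, with $\phi_u=0$ for discarded $u$. Then $0\le\phi_u\le1$ and $\sum_u\pi_u\phi_u=\beta$.

Put $E=\sum_{u,v}\omega_{uv}\phi_u\phi_v$ and $J_t=\{u\mid\phi_u\ge t\}$. For $0<t\le1$, condition (N) gives
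$$E\ge t^2\omega(J_t\times J_t)\ge t^2\pi(J_t)^{9/4}-\gamma.$$
Therefore
$$\beta=\int_0^1\pi(J_t)\,dt\le(E+\gamma)^{4/9}\int_0^1t^{-8/9}dt=9(E+\gamma)^{4/9}.$$
By the choice of $\gamma$, it follows that $E\ge(\beta/9)^{9/4}-\gamma\ge\beta^{9/4}/200$.

Let $e(U)$ be the number of edges inside $U$ after step 3. Removing the terms with $i=j$,
$$\frac2d\,\mathbb E\,e(U)\ge\frac{NE}{200}-100\sqrt N\ge2\cdot10^{-5}\beta^{9/4}N.$$
Chernoff's bound shows that $e(U)$ is below half its mean with probability at most $e^{-c_1dN}$, where $c_1>0$ depends only on $\epsilon$. There are at most $2^N$ sets $U$, and $d\to\infty$. So with probability $1-o(1)$ all of them satisfy $\frac2de(U)\ge10^{-5}\beta^{9/4}N$.

For a set of surviving vertices, $\frac2de(U)=\mathbf 1_U'A\mathbf 1_U$. Since $0.98N\le n\le N$ in a valid outcome, (H3) follows. $\square$

### 6.2. Proof of sharpness (Theorem 3)

For $\epsilon>1/16$ we have $C\epsilon^{3/2}\ge1$, and $\Sigma=I$ will do.

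For $\epsilon\le1/16$, apply the construction to the weighted graph with one vertex and $\pi=\omega=1$. This graph satisfies (N). By Lemma 12, for every large $N$ some valid outcome has $\operatorname{mc}_\epsilon(\Sigma)\le C\epsilon^{3/2}n$. The other assertions are Corollary 10 i). This argument does not use Proposition 11. $\square$

### 6.3. Proof of optimality (Theorem 4)

The hypothesis implies $\epsilon<1/16$. Take $N$ to be the larger of $\nu^2$ and a sufficiently large constant depending on $\epsilon$. The construction then takes polynomial time.

For i), run the construction up to a large constant number of times and keep the first valid outcome. By Lemma 12, with probability at least $0.99$ we obtain a covariance with $\operatorname{mc}(\Sigma)\ge n/50$ in case (Y), and with $\operatorname{mc}_\epsilon(\Sigma)\le C\epsilon^{3/2}n$ in case (N). An algorithm that distinguishes these would put NP in BPP.

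For ii), suppose that a certificate system has ratio $r<\epsilon^{-3/2}/(50C)$. Given a weighted graph, a nondeterministic machine proceeds as follows. It guesses an outcome of the construction that uses only edges with $p_{ij}>0$, and checks that it is valid. It then guesses $q<n/50$ and a witness, and runs the verifier.

In case (Y) the machine never accepts, because $\operatorname{mc}(\Sigma)\ge n/50$. In case (N) some valid outcome has $r\cdot\operatorname{mc}_\epsilon(\Sigma)<n/50$, so some guess is accepted. Hence $\mathrm{coNP}\subseteq\mathrm{NP}$, and the two classes coincide. $\square$

## 7. Related bounds and models

**Guttman's bound.** The stronger of the two Guttman bounds discussed in [16] has no guarantee of the form (4.1). When $S=\Sigma^{-1}$ has unit diagonal, it bounds $\operatorname{mc}(\Sigma)$ by the number of eigenvalues of $S$ that are at least $1$.

Take $S=\frac12(\mathbf 1\mathbf 1'+S_0)$, where $S_0$ is block diagonal with $n/3$ blocks $\frac12(I+\mathbf 1\mathbf 1')$ of size three. Since $S\ge S_0/2$, Guttman's bound is at least $n/3$. But $D^{1/2}SD^{1/2}\le I$ forces $\operatorname{trace}D\le2$. So $\tau(\Sigma)\le2$, and $\operatorname{mc}_\epsilon(\Sigma)\le4$ for all $\epsilon\le1/2$.

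**Worst-case estimation.** In [16], min-max estimation of $\hat{\mathbf x}$ is proposed as a complement to maximizing the number of relations. Measure the error in the metric $\Sigma^{-1}$, and let
$$\mathcal J(\Sigma)=\min_K\max_{D\in\mathcal D(\Sigma)}\mathbb E\,(\hat{\mathbf x}-K\mathbf x)'\Sigma^{-1}(\hat{\mathbf x}-K\mathbf x).$$
The choice $K=I$ gives $\mathcal J\le\tau$. For fixed $D$ the least error is $\operatorname{trace}(B-B^2)$, with $B=\Sigma^{-1/2}D\Sigma^{-1/2}$. Taking $D$ to be half of a maximizer for $\tau$ gives $\mathcal J\ge\tau/4$. By (4.1), for $0<\epsilon\le1/2$,
$$c\,\epsilon^{3/2}\mathcal J(\Sigma)\le\operatorname{mc}_\epsilon(\Sigma)\le8\mathcal J(\Sigma).$$
At a fixed tolerance, the two criteria therefore have the same value up to factors independent of the dimension.

**Other noise structures.** The proofs of (4.1) and (4.2) use only that the admissible noise covariances form a closed convex cone in which every element is a finite sum of rank-one elements. Both inequalities therefore hold, with the same constant, when "diagonal" is replaced by "block diagonal" or "banded" throughout. They also hold for complex Hermitian covariances, with conjugate transposes in place of transposes.

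## 8. Conclusions

When a covariance is known to relative accuracy $\epsilon$, one semidefinite program determines the number of linear relations it allows to within a factor $O(\epsilon^{-3/2})$, in every dimension. Coordinate ascent from the solution of that program produces a model that meets the bound. For each fixed small $\epsilon$, and under the complexity assumptions of Theorem 4, every other efficient certificate or algorithm loses a factor of the same order on some inputs.

We have not optimized the constants $c$ and $C$, and the best constant in (4.1) remains open. We also do not know whether the reduction in Theorem 4 can be made deterministic, or which exponent governs confidence regions defined by the Kullback–Leibler divergence or the Wasserstein distance.
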